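\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\alg}{\textsc{ClipGen}}
\newcommand{\subgen}{\textsc{SubGen}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bc}{\bm{c}}
\newcommand{\be}{\bm{e}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bk}{\bm{k}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
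\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bV}{\bm{V}}
\newcommand{\tV}{\widetilde{\bm{V}}}
\newcommand{\vbar}{\bar{\bm{v}}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Attn}{\mathrm{Attn}}
\newcommand{\softmax}{\mathtt{softmax}}

\title{ClipGen: Near-Optimal Streaming Attention\\ with Arbitrary Keys and Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transformer caches one key and one value for every past token, and provable methods for compressing this cache rely on the geometry of the keys. \subgen{} approximates attention to within $\eps\norm{\softmax(\bK\bq)}_2\norm{\bV}_{op}$ when the keys are clusterable and the queries are bounded. Its memory is exponential in the range of the logits within a cluster, and later streaming algorithms carry a similar factor.

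We determine the memory that this guarantee requires when keys and queries are arbitrary, and we do so for \emph{every} value matrix $\bV\in\RR^{n\times d}$. Let $m$ be the least number of tokens whose centered values have operator norm at least $\eps\norm{\bV}_{op}$. The answer is the memory of $\min\{n,\,n/m+\beta\}$ tokens, where $\beta\le d/\eps^2$ is an explicit variance term. This is tight up to a constant factor in $\eps$, logarithmic factors, and $d$ additional tokens. Our algorithm, \alg{}, samples tokens without looking at their keys and clips the largest logits. The lower bound holds for all data structures, even those that know $\bV$. When the values have comparable norms, $O(d/\eps^2)$ tokens suffice at every context length and every temperature. We also show that answering all queries at once takes about $\min\{n,dn/m\}$ tokens, and that the algorithm can be run on tokens that depend on its earlier outputs.
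\end{abstract}

\section{Introduction}

A large language model produces text one token at a time, and each new token attends to all earlier ones. The keys and values of the earlier tokens are kept in the key-value (KV) cache. Both the size of this cache and the time to read it grow linearly with the context, which makes it a central cost of long-context generation.

Zandieh, Han, Mirrokni and Karbasi~\cite{subgen} turned this into a streaming problem. They asked for a data structure of sublinear size that approximates attention, with a spectral error bound, on every stream. Their algorithm \subgen{} solves half of the problem unconditionally: sampling $O(d/\eps^2)$ tokens by value norm approximates the numerator of attention. For the softmax normalizer it assumes clusterable keys and bounded queries. Later algorithms replaced clusterability by norm bounds and still pay a factor exponential in the logit range. At the norms seen in trained models, such a factor can exceed the context length~\cite{chen-sim}.

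An accurate normalizer does require some assumption on the keys. However, the spectral guarantee concerns only the quotient of the numerator and the normalizer. This leads to the question we answer:
\begin{center}
\emph{If nothing is assumed about keys and queries, for which values can attention be approximated\\ in sublinear memory, and how much memory is needed?}
\end{center}

\subsection{Related Work}

Practical eviction rules keep tokens with high accumulated attention~\cite{h2o}, or initial and recent tokens~\cite{sink}. Spectral error bounds for attention come from~\cite{kdeformer,hyper}, and \subgen{} brought them to decoding. For $M$ clusters of diameter $\delta$ and queries of norm at most $r$, it stores $O(\eps^{-2}(d+Me^{2\delta r}\log n))$ tokens.

Two later works use the weaker guarantee with $\norm{\bV}_F$ in place of $\norm{\bV}_{op}$, for keys and queries of norm at most $r$. Kochetkova et al.~\cite{balancekv} obtain memory $\widetilde O(d^{3/2}e^{2r^2}/\eps)$. Chen et al.~\cite{chen-tight} obtain $\widetilde O(e^{r^2(1+o(1))}/\eps)$ for large $r$ and polylogarithmic $d$, better dependence on $\eps$ for small $r$, and nearly matching lower bounds in both regimes. They also ask for algorithms that tolerate adaptively generated tokens. All these bounds take the worst case over the values and restrict the keys. We take the worst case over the keys and treat each value matrix separately.

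Other error measures behave differently. Entrywise relative error needs linear memory~\cite{haris}. Additive error needs memory exponential in the logit range~\cite{liberty,chen-sim}. Haverbeck et al.~\cite{risk} give minimax rates for mean squared error under a query distribution.

On the algorithmic side, the closest earlier result is the error bound for self-normalized importance sampling~\cite{agapiou}, a method applied to caches in~\cite{geh,chen-sim}. For $s$ uniform samples and softmax vector $\bp$, that analysis gives error $O(\sqrt{n/s}\,\norm{\bp}_2\max_i\norm{\bv_i}_2)$. This is enough to recover the special case of our upper bound stated in Corollary~\ref{cor:flat}. It can be far from optimal: one outlying value can push the resulting sample size to $\Theta(n)$ when $O(d/\eps^2)$ tokens suffice. Truncating importance weights is also a classical device~\cite{ionides}. We credit other tools where we use them. We know of no earlier lower bound that holds for each value matrix, nor of an algorithm that is near-optimal for each one.

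\subsection{Streaming Attention Problem}

The input is a stream of triples $(\bq_i,\bk_i,\bv_i)$ of vectors in $\RR^d$. At step $n$, the matrices $\bK,\bV\in\RR^{n\times d}$ have the first $n$ keys and values as rows. For a query $\bq$, usually $\bq_n$, write
\[
w_i=\exp\ip{\bq}{\bk_i},\qquad \bp=\softmax(\bK\bq)=\bw/\norm{\bw}_1,\qquad \Attn(\bq,\bK,\bV)=\bV^\top\bp .
\]
We say that an answer $\bz$ \emph{has error $\tau$} if
\begin{equation}\label{eq:goal}
\norm{\bz-\Attn(\bq,\bK,\bV)}_2\le\tau\,\norm{\bp}_2 .
\end{equation}
The guarantee of \subgen{} is the case $\tau=\eps\norm{\bV}_{op}$, and that of~\cite{balancekv,chen-tight} is the case $\tau=\eps\norm{\bV}_F$.

The matrix $\bV-\bc$ has rows $\bv_i-\bc$. The mean value is $\vbar$, and $\tV=\bV-\vbar$. The submatrix of $\bA$ with rows in $\Scal$ is $\bA_\Scal$. Runtime counts arithmetic operations and exponentials. When we count bits, input coordinates lie in the grid
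\[
\GG_b=\{j2^{-b}: j\in\mathbb Z,\ |j|\le 4^b\},\qquad b\ge\log_2(2nd),
\]
so a token takes $O(db)$ bits. We regard $b$ as a logarithmic factor.

\subsection{Overview of Contributions}

Let $m_\tau$ be the least number of rows of $\tV$ that form a matrix of operator norm at least $\tau$. Set
\[
\alpha=n/m_\tau,\qquad \beta=\norm{\tV}_F^2/\tau^2 .
\]
Our main result, Corollary~\ref{cor:main}, is that these two numbers determine the memory needed for~\eqref{eq:goal}. For every $\bV$, the following bounds are tight up to a constant factor in $\tau$ and logarithmic factors in the memory. The first also has an additive slack of $d^2$.
\begin{center}
\begin{tabular}{lccc}
\toprule
Guarantee & Memory & Upper bound & Lower bound\\
\midrule
each query, with probability $0.99$ & $d\cdot\min\{n,\alpha+\beta\}$ & Theorem~\ref{thm:main} & Theorem~\ref{thm:lower}(a),(c)\\
all queries simultaneously & $d\cdot\min\{n,d\alpha\}$ & Theorem~\ref{thm:all} & Theorem~\ref{thm:lower}(b)\\
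\bottomrule
\end{tabular}
\end{center}
One streaming algorithm attains both rows, and its time per token is proportional to its memory. It is given a budget and nothing else about $\bV$. The lower bounds allow the data structure to know $\bV$ for free.

This has three consequences for the problem posed in~\cite{subgen}.
\begin{itemize}
\item With arbitrary keys and queries, memory $n^{1-\Omega(1)}$ is possible for every fixed $\eps$ exactly when no $n^{o(1)}$ tokens carry a constant fraction of $\norm{\bV}_{op}$ (Corollary~\ref{cor:dichotomy}).
\item For values of comparable norms, the clustering term of \subgen{} can be deleted, along with both of its hypotheses. The remaining $d/\eps^2$ term is necessary.
\item The feedback loop of generation can be tolerated. Theorem~\ref{thm:all} holds even against an adversary who reads the cache before choosing each token.
\end{itemize}
Under the Orthogonal Vectors Hypothesis, the dependence of the runtime on $\alpha$ is also nearly optimal (Proposition~\ref{prop:time}).

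The algorithm never estimates the true normalizer. A sample of about $n/m$ tokens can miss all of the $m$ largest logits, so we lower those logits to a level that the sample does see. This may change the normalizer by an arbitrary factor. Yet it moves the output by only $O(\norm{\bp}_2)$ times the largest operator norm of $m$ rows of $\tV$ (Lemma~\ref{lem:clip}). The clipped distribution is flat enough to estimate by sampling.

The lower bound shows that this bias is unavoidable. Suppose $m$ values have large operator norm. Then a query that attends to them has a recognizable output. Another group of $m$ tokens can draw the attention away, and the data structure must know whether it does. There is room for about $n/m$ such groups.

Two points delimit the results. First, \eqref{eq:goal} does not imply small additive error for sharply peaked attention. If $\bp$ is supported on fewer than $m_\tau$ tokens, then $\vbar$ already has error $\tau$. Thus there is no conflict with~\cite{haris,liberty}. Second, our lower bounds use large logits. When the logits are bounded, the algorithms of~\cite{balancekv,chen-tight} can be better for very small $\eps$ or for concentrated values.

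\section{Sublinear Time and Memory for Arbitrary Keys}

We first define the quantity that replaces clusterability and state the algorithm. We then analyze its sampling and clipping steps separately and combine them.

\subsection{Streaming Attention Data Structure}

\begin{definition}[Concentration of values]\label{def:conc}
The \emph{$m$-sparse operator norm} of a matrix $\bA$ is $\norm{\bA}_{(m)}=\max_{|\Scal|\le m}\norm{\bA_\Scal}_{op}$. For $\tau>0$, let $m_\tau$ be the least $m$ with $\norm{\tV}_{(m)}\ge\tau$, or $\infty$ if there is none. Put $\alpha_\tau=n/m_\tau$ and $\beta_\tau=\norm{\tV}_F^2/\tau^2$.
\end{definition}

\begin{lemma}[Sparse operator norm]\label{lem:norm}
Let $\bA$ have $n$ rows, let $1\le m\le n$, and suppose $\norm{\bA}_{(m)}\le\sigma$. Let $\ba=\bA\bu$ for a unit vector $\bu$.
\begin{enumerate}
\item $\norm{\bA}_{(jm)}\le\sqrt j\,\sigma$ for every positive integer $j$.
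\item Fewer than $m$ entries satisfy $|a_i|>\sigma/\sqrt m$, and their squares sum to at most $\sigma^2$.
\item If $\bx$ is a probability vector with $\norm{\bx}_\infty\le1/m$, then $\sum_ix_ia_i^2\le\sigma^2/m$ and $\norm{\bA^\top\bx}_2\le\sigma/\sqrt m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Any $m$ of the numbers $a_i^2$ sum to at most $\sigma^2$, which gives (1) and (2). The sum in (3) is largest when $\bx$ is uniform on the $m$ largest $a_i^2$. Finally, $\ip{\bA^\top\bx}{\bu}^2\le\sum_ix_ia_i^2$ for every unit $\bu$.
\end{proof}

Algorithm~\ref{alg:main} keeps two caches. The uniform sample $\Ucal$ sets the clipping level. The sample $\Mcal$ produces the output and is drawn according to the score
\begin{equation}\label{eq:score}
\lambda_n(\bv)=\frac1n+\frac{\norm{\bv-\vbar}_2^2}{\norm{\tV}_F^2}.
\end{equation}
Here $\vbar$ and $\tV$ refer to step $n$, and the second term is zero if $\tV=0$. The algorithm never computes a sparse operator norm.

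\begin{algorithm}[t]
\caption{\alg: Streaming Attention with Clipped Logits}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{inputs:} a stream of tokens, integers $s\ge16$ and $\ell\ge1$
\STATE $g\gets\ell s$, $\Ucal\gets\emptyset$, $\Mcal\gets\emptyset$
\FOR{$n=1,2,\ldots$}
\STATE update $\sum_{i\le n}\bv_i$ and $\sum_{i\le n}\norm{\bv_i}_2^2$, which determine $\vbar$ and $\lambda_n$
\STATE $\textsc{UpdateCache}(\Ucal,\bk_n,\bv_n,\ \bv\mapsto\min\{1,g/n\})$
\STATE $\textsc{UpdateCache}(\Mcal,\bk_n,\bv_n,\ \bv\mapsto\min\{1,g\lambda_n(\bv)\})$
\STATE \textbf{output} $\bz_n\gets\textsc{QueryClippedAttn}(\bq_n)$
\ENDFOR
\medskip
\item[] \textbf{Procedure} $\textsc{UpdateCache}(\Ccal,\bk,\bv,\pi)$
\STATE insert $(\bk,\bv,1)$ into $\Ccal$
\FOR{each entry $(\bk',\bv',\pi')$ of $\Ccal$, using fresh independent coins}
\STATE with probability $\pi(\bv')/\pi'$ set $\pi'\gets\pi(\bv')$; otherwise delete the entry
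\ENDFOR
\medskip
\item[] \textbf{Procedure} $\textsc{QueryClippedAttn}(\bq)$
\STATE \textbf{if} $n\le g$ \textbf{then return} exact attention (no token has been deleted)
\STATE \textbf{if} $|\Ucal|<4\ell$ or $\Mcal=\emptyset$ \textbf{then return} $\vbar$
\STATE $t\gets$ the $4\ell$-th largest of the numbers $\exp\ip{\bq}{\bk}$ over the entries of $\Ucal$
\STATE \textbf{return} the average of $\bv$ over $(\bk,\bv,\pi')\in\Mcal$ with weights proportional to $\min\{\exp\ip{\bq}{\bk},t\}/\pi'$
\end{algorithmic}
\end{algorithm}

Throughout this section, $m=\lceil n/s\rceil$. The output is exact when $n\le g$, so in the error analysis we assume $n>g$. Then
\begin{equation}\label{eq:m}
n/s\le m\le 2n/s,\qquad 8m\le n,\qquad \ell/m\le g/n<1 .
\end{equation}

\subsection{Value Sampling Data Structure}

Up to a factor of two, the score~\eqref{eq:score} is the sampling distribution of lightweight coresets~\cite{bachem}. It equals the sensitivity of a point for the $1$-means cost~\cite{tremblay}. We include the short proof of this identity, because it shows that scores never increase.

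For either cache, let $\pi_i^{(n)}$ be the target probability of token $i$ at step $n$. Let $\xi_i^{(n)}$ equal $1/\pi_i^{(n)}$ if the token is cached after step $n$, and $0$ otherwise. We omit the superscript $(n)$ when it is clear.

\begin{lemma}[Correctness of \textsc{UpdateCache}]\label{lem:cache}
For $i\le n$,
\begin{equation}\label{eq:sens}
\lambda_n(\bv_i)=\sup_{\bc\,:\,\bV-\bc\neq0}\frac{\norm{\bv_i-\bc}_2^2}{\norm{\bV-\bc}_F^2},
\qquad\text{and}\qquad \sum_{j\le n}\lambda_n(\bv_j)\le2 .
\end{equation}
The probabilities $\pi_i^{(n)}$ are non-increasing in $n$. On a fixed stream, the two caches are independent, and each contains the tokens independently with probabilities $\pi_i^{(n)}$.
\end{lemma}
\begin{proof}
Let $F=\norm{\tV}_F$. If $F=0$, every ratio in~\eqref{eq:sens} is $1/n$. Otherwise put $a=\norm{\bv_i-\vbar}_2$. Among centers at distance $x$ from $\vbar$, the largest ratio is $(a+x)^2/(F^2+nx^2)$. By Cauchy--Schwarz this is at most $a^2/F^2+1/n$. Equality holds at $x=F^2/(na)$, or as $x\to\infty$ if $a=0$. The bound on the sum is immediate from~\eqref{eq:score}.

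A new token can only increase the denominators in~\eqref{eq:sens}, and a newly admissible center has numerator zero. Hence the probabilities do not increase and the procedure is well defined. On a fixed stream, the survival probabilities of a token telescope to $\pi_i^{(n)}$.
\end{proof}

In an \emph{adaptive} stream, each token may depend on all coins tossed in earlier steps. Independence then fails, and we use the next lemma in its place. Martingale analyses of repeated subsampling and of adversarial sampling appear in~\cite{kyng,beneliezer}.

\begin{lemma}[Adaptive streams]\label{lem:mart}
Let $f$ and $\rho$ be fixed functions of a key-value pair with $0<\rho\le1$ and $|f|\le\rho$. Write $f_i,\rho_i$ for their values on token $i$. Let $\Ecal$ be the event that $\pi_i^{(n)}\ge\rho_i$ for all $i\le n$. For either cache and every adaptive stream,
\[
\EE\Big[\one_\Ecal\exp\Big(\sum_{i\le n}(\xi_i-1)f_i-\sum_{i\le n}f_i^2/\rho_i\Big)\Big]\le1 .
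\]
\end{lemma}
\begin{proof}
Define the affine function $\phi_i(x)=1+\rho_ix(e^{f_i/\rho_i}-1)$. By convexity, $0<e^{f_ix}\le\phi_i(x)$ for $0\le x\le1/\rho_i$. Let $\Ecal_j$ be the event that $\pi_i^{(j)}\ge\rho_i$ for all $i\le j$, and set
\[
Y_0=1,\qquad Y_j=\one_{\Ecal_j}\prod_{i\le j}\frac{\phi_i(\xi_i^{(j)})}{\phi_i(1)}\ge0 .
\]
Condition on the first $j-1$ steps and on token $j$. This determines whether $\Ecal_j$ holds, and $\Ecal_j\subseteq\Ecal_{j-1}$ by Lemma~\ref{lem:cache}. The variables $\xi_i^{(j)}$ are conditionally independent, with means $\xi_i^{(j-1)}$ for $i<j$ and $1$ for $i=j$. Since each $\phi_i$ is affine, the conditional mean of $Y_j$ is at most $Y_{j-1}$. Thus $\EE Y_n\le1$.

On $\Ecal$ we have $\phi_i(\xi_i)\ge e^{f_i\xi_i}$. Also $\phi_i(1)\le\exp(f_i+f_i^2/\rho_i)$, since $e^y-1\le y+y^2$ for $|y|\le1$. Substituting both bounds into $Y_n$ proves the lemma.
\end{proof}

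\subsection{Clipped Softmax Normalizer}

Call a level $t>0$ \emph{good} if at least $m$ tokens have $w_i\ge t$ and at most $8m$ tokens have $w_i>t$. Let $\bp'$ be the probability vector proportional to $(\min\{w_i,t\})_{i\le n}$. The next lemma is deterministic and uses nothing about the weights except their positivity.

\begin{lemma}[Correctness of \textsc{QueryClippedAttn}]\label{lem:clip}
Let $t$ be good, let $\bc\in\RR^d$, and put $\sigma=\norm{\bV-\bc}_{(m)}$. Then
\begin{equation}\label{eq:bias}
\norm{\bp'}_2\le\min\{\norm{\bp}_2,\,1/\sqrt m\},\qquad \norm{\bV^\top(\bp-\bp')}_2\le6\sigma\norm{\bp}_2 .
\end{equation}
Suppose also that, for some $\Delta\ge0$, the cache $\Mcal$ satisfies
\begin{equation}\label{eq:two}
\Big|\sum_i(\xi_i-1)p_i'\Big|\le\frac{\sqrt m}{2}\norm{\bp'}_2,
\qquad
\Big\|\sum_i(\xi_i-1)p_i'(\bv_i-\bc)\Big\|_2\le\Delta\norm{\bp'}_2 .
\end{equation}
Then the output computed with level $t$ has error $7\sigma+2\Delta$.
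\end{lemma}
\begin{proof}
At least $m$ entries of $\bp'$ equal its maximum, so $\norm{\bp'}_2^2\le\norm{\bp'}_\infty\le1/m$. Let $h_i=\max\{w_i-t,0\}/\norm{\bw}_1$. Then
\[
\bp=(1-\norm{\bh}_1)\bp'+\bh,\qquad 0\le h_i\le p_i .
\]
The vector $\bh$ is supported on at most $8m$ entries, and $\bp'$ is maximal on all of them. Therefore
\[
\ip{\bp}{\bp'}=(1-\norm{\bh}_1)\norm{\bp'}_2^2+\norm{\bh}_1\norm{\bp'}_\infty\ge\norm{\bp'}_2^2,
\]
and Cauchy--Schwarz gives $\norm{\bp'}_2\le\norm{\bp}_2$.

Put $\bA=\bV-\bc$. The entries of $\bp-\bp'$ sum to zero, so $\bV^\top(\bp-\bp')=\bA^\top\bh-\norm{\bh}_1\bA^\top\bp'$. By Lemma~\ref{lem:norm}(1), the first term has norm at most $\sqrt8\,\sigma\norm{\bp}_2$. The second obeys the same bound, because $\norm{\bh}_1\le\sqrt{8m}\norm{\bp}_2$ and $\norm{\bA^\top\bp'}_2\le\sigma/\sqrt m$ by Lemma~\ref{lem:norm}(3). Since $2\sqrt8<6$, this proves~\eqref{eq:bias}.

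Let $Z=\sum_i\xi_ip'_i$, and let $\bm\zeta$ be the vector sum in~\eqref{eq:two}. By~\eqref{eq:bias} and~\eqref{eq:two}, $Z\ge1/2$. The output is $\bz=\bc+(\bA^\top\bp'+\bm\zeta)/Z$, so
\[
\norm{\bz-\bV^\top\bp'}_2=\frac{\norm{\bm\zeta-(Z-1)\bA^\top\bp'}_2}{Z}\le(2\Delta+\sigma)\norm{\bp'}_2 .
\]
Combining this with~\eqref{eq:bias} gives the stated error.
\end{proof}

\subsection{Streaming Attention: Main Theorem}

\begin{theorem}[Efficiency and correctness of Algorithm~\ref{alg:main}]\label{thm:main}
Let $\ell=1000$ and $s\ge16$. Fix any stream of tokens in $\RR^d$ and any step $n$. With probability at least $0.99$, step $n$ takes $O(d\min\{n,s\})$ time and memory, and
\begin{equation}\label{eq:main}
\norm{\bz_n-\Attn(\bq_n,\bK,\bV)}_2\le\Big(7\norm{\tV}_{(\lceil n/s\rceil)}+\frac{\norm{\tV}_F}{\sqrt s}\Big)\norm{\softmax(\bK\bq_n)}_2 .
\end{equation}
On the same event, $\bz_n$ has error $8\tau$ for every $\tau$ with $\max\{2\alpha_\tau,\beta_\tau\}\le s$.
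\end{theorem}
\begin{proof}
Order the tokens by decreasing weight, breaking ties by index. By~\eqref{eq:m}, the expected number of the first $m$ tokens in $\Ucal$ is at most $2\ell$. For the first $8m$ tokens it is at least $8\ell$. By Chernoff bounds, except with probability $e^{-2\ell/3}+e^{-\ell}$, the first count is below $4\ell$ and the second is at least $4\ell$. Then $t$ is the weight of a token whose rank lies in $(m,8m]$, so $t$ is good.

Condition on such a $\Ucal$. This fixes $\bp'$. The variables $\xi_i$ of $\Mcal$ remain independent, with mean $1$ and variance $1/\pi_i-1\le1/(g\lambda_n(\bv_i))$. The two terms of~\eqref{eq:score} give, respectively,
\[
\EE\Big|\sum_i(\xi_i-1)p'_i\Big|^2\le\frac m\ell\norm{\bp'}_2^2,
\qquad
\EE\Big\|\sum_i(\xi_i-1)p'_i(\bv_i-\vbar)\Big\|_2^2\le\frac{\norm{\tV}_F^2}{\ell s}\norm{\bp'}_2^2 .
\]
By Markov's inequality, \eqref{eq:two} holds with $\bc=\vbar$ and $\Delta=\norm{\tV}_F/(2\sqrt s)$, except with probability $8/\ell=0.008$. Lemma~\ref{lem:clip} now yields~\eqref{eq:main}.

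Suppose $\max\{2\alpha_\tau,\beta_\tau\}\le s$. If $m_\tau=1$, then $s\ge n$ and the output is exact. Otherwise $\lceil n/s\rceil<m_\tau$, so the factor in parentheses in~\eqref{eq:main} is at most $8\tau$.

\paragraph{Memory and Runtime.}
After any step, $|\Ucal|+|\Mcal|$ is at most $2n$ and is a sum of independent indicators with mean at most $3g$. It exceeds $6g$ with probability at most $e^{-g}$. We apply this after steps $n-1$ and $n$. Updates and queries spend $O(d)$ operations per entry, and $t$ is found by linear-time selection. The failure probabilities sum to less than $0.01$.
\end{proof}

By a union bound, the caches hold $O(s+\log n)$ tokens at all steps up to $n$ with high probability. The proof does not use the form of the weights, so it also covers rotary embeddings and positional biases.

\begin{corollary}\label{cor:flat}
Suppose $\max_i\norm{\bv_i}_2^2\le\kappa\norm{\bV}_F^2/n$, and let $0<\eps\le1$. For arbitrary keys and queries, \alg{} attains error $\eps\norm{\bV}_{op}$ with $O(\kappa d/\eps^2)$ cached tokens, and error $\eps\norm{\bV}_F$ with $O(\kappa/\eps^2)$ cached tokens, with probability at least $0.99$.
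\end{corollary}
\begin{proof}
We have $\norm{\tV}_{(m)}^2\le4m\kappa\norm{\bV}_F^2/n$ for every $m$. Hence $\alpha_\tau$ and $\beta_\tau$ are at most $4\kappa\norm{\bV}_F^2/\tau^2$. Apply Theorem~\ref{thm:main} and $\norm{\bV}_F^2\le d\norm{\bV}_{op}^2$.
\end{proof}

\subsection{All Queries and Adaptive Streams}

We now raise $\ell$ to $O(db)$. A direct union bound over queries would multiply both $\alpha_\tau$ and $\beta_\tau$ by this factor. The next theorem shows that only $\alpha_\tau$ has to be multiplied, which is what the lower bound will match.

\begin{theorem}[All queries, adaptive streams]\label{thm:all}
There is an absolute constant $C$ with the following property. Fix $n$, $b\ge\log_2(2nd)$ and a center $\bc\in[-2^b,2^b]^d$. Let $s\ge16$ and $\ell\ge Cdb$. For every adaptive stream with coordinates in $\GG_b$, with probability at least $1-2^{-b}$, the caches hold $O(\ell s)$ tokens after step $n$ and
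\[
\norm{\textsc{QueryClippedAttn}(\bq)-\Attn(\bq,\bK,\bV)}_2\le600\,\norm{\bV-\bc}_{(\lceil n/s\rceil)}\norm{\softmax(\bK\bq)}_2
\]
for all $\bq\in\GG_b^d$.
\end{theorem}

The center appears only in the analysis. One may always take $\bc=0$, and one may take $\bc=\vbar$ when the values are fixed in advance. Replacing $b$ by $2b$ gives the conclusion at all steps up to $n$ simultaneously.

\begin{proof}
The claim is immediate if $n\le g$, so assume $n>g$. Call a pair $(f,\rho)$ as in Lemma~\ref{lem:mart} a \emph{test}. Apply that lemma to $\pm f$ and use Markov's inequality. Except with probability $2e^{-L}$, the event $\Ecal$ of the test implies
\begin{equation}\label{eq:test}
\Big|\sum_i(\xi_i-1)f_i\Big|\le L+\sum_if_i^2/\rho_i .
\end{equation}
Each test used below is determined by some of the following parameters:
\begin{itemize}
\item a query $\bq\in\GG_b^d$ and a level $t=\exp\ip{\bq}{\bk}$ with $\bk\in\GG_b^d$;
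\item a vector $\bu$ in a fixed $1/2$-net of the unit sphere, of size at most $5^d$;
\item a power of two $\sigma\in[2^{-b-1},2^{b+2}\sqrt{nd}]$, and a number $W'=2^j\sqrt m\le2\sqrt n$ with integer $j\ge0$;
\item the two running sums stored by the algorithm.
\end{itemize}
There are $e^{O(db)}$ choices. For a suitable $L=O(db)$, all these tests therefore succeed with probability at least $1-2^{-b-1}$. On that event we may choose the parameters after seeing the stream. We take $C$ large enough that $\ell\ge32L$.

\paragraph{Cache size.}
The running sums determine the function $\bv\mapsto\min\{1,g\lambda_n(\bv)\}$. Taking both $f$ and $\rho$ to be this function gives $|\Mcal|\le2\sum_i\pi_i+L\le4g+L$. In the same way, $|\Ucal|\le2g+L$.

\paragraph{The level is good.}
Consider the set of all tokens, or a set of the form $\{i:w_i\ge t\}$ or $\{i:w_i>t\}$. Let $N$ be its size, let $X$ be the number of its members in $\Ucal$, and put $\mu=Ng/n$. Use the test with $\rho=g/n$ and with $f$ equal to $\rho/4$ times the indicator of the set. It gives
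\[
|X-\mu|\le\mu/4+4L\le\mu/4+\ell .
\]
For the set of all tokens, this shows $|\Ucal|\ge4\ell$. Let $t$ be the level chosen for $\bq$. The set $\{w_i\ge t\}$ has $X\ge4\ell$, so $\mu\ge2\ell$ and $N\ge2n/s\ge m$. The set $\{w_i>t\}$ has $X<4\ell$, so $\mu<7\ell$ and $N<7m$. Thus $t$ is good.

\paragraph{The normalizer.}
From now on $\xi_i$ refers to $\Mcal$. Put $\omega_i=\min\{1,w_i/t\}$ and $W=\norm{\bm\omega}_2$. Then $W\ge\sqrt m$ and $\bp'=\bm\omega/\norm{\bm\omega}_1$. Choose $W'\in[W,2W)$. The test with $\rho=\ell/m$ and $f_i=\ell\omega_i/(4\sqrt m\,W')$ gives
\[
\Big|\sum_i(\xi_i-1)\omega_i\Big|\le\frac{4L\sqrt m\,W'}{\ell}+\frac{\sqrt m\,W^2}{4W'}\le\frac{\sqrt m}{2}W .
\]
This is the first inequality in~\eqref{eq:two}.

\paragraph{The numerator: light tokens.}
If all values are equal, the output is exact. Otherwise one of the listed scales satisfies $\sigma/2<\norm{\bV-\bc}_{(m)}\le\sigma$. Define
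\[
\by_i=\frac{\bv_i-\bc}{\sigma},\qquad
\rho_i=\min\Big\{1,\max\Big\{\frac\ell m,\frac{\ell\norm{\by_i}_2^2}{d}\Big\}\Big\}.
\]
Lemma~\ref{lem:norm}(1) gives $\norm{\bV-\bc}_F^2\le ds\sigma^2$. By~\eqref{eq:m} and~\eqref{eq:sens}, $\pi_i\ge\rho_i$ for all $i$, so $\Ecal$ holds. Tokens with $\rho_i=1$ have $\xi_i=1$ and contribute no error. Let $\Ical$ be the set of the other tokens. For $i\in\Ical$ put $\bx_i=\by_i/\sqrt{\rho_i}$, so that $\norm{\bx_i}_2^2\le d/\ell$.

Fix $\bu$ in the net and let $a_i=\ip{\by_i}{\bu}$. Call $i\in\Ical$ \emph{light} if $|\ip{\bx_i}{\bu}|\le4/\sqrt\ell$, and \emph{heavy} otherwise. A light token has $|a_i|\le4\sqrt{\rho_i/\ell}\le4\rho_i\sqrt m/\ell$. We therefore get a valid test by setting $f_i=\ell\omega_ia_i/(4W')$ on light tokens and $f_i=0$ elsewhere. Lemma~\ref{lem:norm}(3), applied to the probability vector $(\omega_i^2/W^2)_i$, gives $\sum_i\omega_i^2a_i^2\le W^2/m$. Thus~\eqref{eq:test} yields
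\begin{equation}\label{eq:light}
\Big|\sum_{i\text{ light}}(\xi_i-1)\omega_ia_i\Big|\le\frac{4LW'}{\ell}+\frac{W^2}{4W'}\le W .
\end{equation}

\paragraph{The numerator: heavy tokens.}
Here a union bound over the net is too expensive. We use Gaussian smoothing instead, as in PAC-Bayesian arguments for mean and covariance estimation~\cite{catoni,oliveira}. We claim that the following holds, except on an additional event of probability $2^{-b-1}$. For every unit $\bu$ and every $\gamma\in\{2^{j+2}/\sqrt\ell:j=0,1,\ldots\}$,
\begin{equation}\label{eq:count}
\sum_{i\in\Ical}\xi_i\rho_i\,\one\big[|\ip{\bx_i}{\bu}|>\gamma\big]\le70/\gamma^2 .
\end{equation}
The sum is zero unless $\gamma^2<d/\ell\le1$, so only $O(b^2)$ pairs $(\sigma,\gamma)$ matter. Fix one such pair in advance. For $\bh\in\RR^d$ define
\[
X(\bh)=\sum_{i\in\Ical}\xi_i\rho_i\,\one\big[|\ip{\bx_i}{\bh}|>\gamma/2\big],\qquad
\mu(\bh)=\sum_{i\in\Ical}\rho_i\,\one\big[|\ip{\bx_i}{\bh}|>\gamma/2\big].
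\]
For each $\bh$, Lemma~\ref{lem:mart} gives $\EE[\one_\Ecal\, e^{X(\bh)-2\mu(\bh)}]\le1$. Let $\nu_{\bu}$ be the Gaussian law with mean $\bu$ and covariance $\gamma^2\bm I$. By Fubini's theorem and Markov's inequality, except with probability $e^{-\ell/d}$,
\[
\one_\Ecal\int e^{X-2\mu}\,d\nu_0\le e^{\ell/d}.
\]
For large $C$, these failure probabilities sum to at most $2^{-b-1}$. The relative entropy of $\nu_{\bu}$ with respect to $\nu_0$ is $1/(2\gamma^2)$. So on $\Ecal$, Jensen's inequality gives, for all unit $\bu$ at once,
\begin{equation}\label{eq:dv}
\int X\,d\nu_{\bu}\le2\int\mu\,d\nu_{\bu}+\frac1{2\gamma^2}+\frac\ell d .
\end{equation}

Under $\nu_{\bu}$, the probability that $|\ip{\bx_i}{\bh-\bu}|>\gamma/4$ is at most $2e^{-\ell/(32d)}\le1/(2n)$. Hence $\int X\,d\nu_{\bu}$ is at least half the left side of~\eqref{eq:count}, and
\[
\int\mu\,d\nu_{\bu}\le\frac12+\sum_{i\in\Ical}\rho_i\,\one\big[|\ip{\bx_i}{\bu}|>\gamma/4\big].
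\]
Each token counted in this sum has $\rho_i<16a_i^2/\gamma^2$ and $|a_i|>\sqrt{\rho_i/\ell}\ge1/\sqrt m$. By Lemma~\ref{lem:norm}(2), the sum is at most $16/\gamma^2$. Substituting into~\eqref{eq:dv} and using $1\le\ell/d\le1/\gamma^2$ proves~\eqref{eq:count}.

For $i\in\Ical$ we have $|a_i|\le\sqrt{m/\ell}\,\rho_i|\ip{\bx_i}{\bu}|$. Group the heavy tokens by the interval $(\gamma,2\gamma]$ that contains $|\ip{\bx_i}{\bu}|$. Then~\eqref{eq:count} gives
\[
\sum_{i\text{ heavy}}\xi_i|a_i|\le\sqrt{m/\ell}\,\sum_\gamma\frac{140}{\gamma}=70\sqrt m .
\]
Heavy tokens have $|a_i|>1/\sqrt m$, so Lemma~\ref{lem:norm}(2) also gives $\sum_{i\text{ heavy}}|a_i|\le\sqrt m$.

\paragraph{Combining the bounds.}
Recall that $\omega_i\le1$ and $\sqrt m\le W$. Together with~\eqref{eq:light}, the last two bounds give $|\sum_i(\xi_i-1)\omega_ia_i|\le72W$ for every $\bu$ in the net. Hence $\norm{\sum_i(\xi_i-1)\omega_i\by_i}_2\le144W$. This is the second inequality in~\eqref{eq:two} with $\Delta=144\sigma\le288\norm{\bV-\bc}_{(m)}$. Lemma~\ref{lem:clip} completes the proof.
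\end{proof}

\section{Lower Bounds for Every Value Matrix}

Fix $\bV$. A \emph{sketch} maps a key matrix to $B$ bits, from which a decoder answers queries. The encoder and decoder know $\bV$, share random bits, and have unlimited time. Keys and queries lie in $\GG_b^d$.

In a \emph{for-each} sketch with error $\tau$, inequality~\eqref{eq:goal} holds with probability at least $0.99$ for each $\bK$ and $\bq$. In a \emph{for-all} sketch, for each $\bK$, it holds with probability at least $0.99$ for all $\bq$ simultaneously. Deterministic sketches are of the second kind. A streaming algorithm yields a sketch, namely its state after $n-1$ tokens with zero queries, together with $\bk_n$. We count the current token as part of its memory.

\begin{theorem}[Memory lower bounds]\label{thm:lower}
Let $d\ge6$ and $b\ge C\log(nd)$ for a large absolute constant $C$. Let $\bV\in\RR^{n\times d}$ and $\tau>0$ be arbitrary, and write $\alpha=\alpha_{200\tau}$ and $\beta=\beta_{200\tau}$. Sketches with error $\tau$ satisfy the following bounds, with absolute implied constants.
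\begin{enumerate}
\item[(a)] A for-each sketch has $B=\Omega(d\alpha)$.
\item[(b)] A for-all sketch has $B=\Omega(d\min\{n,d\alpha\})$.
\item[(c)] A for-each sketch has $B=\Omega\big(d(\min\{n,\beta\}-d)/\log d\big)$.
\end{enumerate}
\end{theorem}

Reductions from \textsc{Index} are standard for attention~\cite{haris,balancekv,liberty}, but they choose the values to suit the reduction. Here the values are given, so all information has to be placed in the keys. The extra factor of $d$ in (b) is inspired by the for-all lower bounds for itemset sketches~\cite{lmtu}.

We may assume throughout that
\begin{equation}\label{eq:wlog}
\max_i\norm{\bv_i-\vbar}_2\le200\tau .
\end{equation}
Otherwise $\alpha=n$, and we raise $\tau$ until equality holds in~\eqref{eq:wlog}. This keeps $\alpha=n$, so (a) gives $B=\Omega(dn)$, which implies all three claims. We may also assume $\tV\ne0$, and hence $n\ge2$.

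The next lemma lets us prescribe attention weights using bounded precision. Let $H=\lceil20\ln n\rceil$. For a nonzero, nonnegative vector $\bw$ indexed by $\Scal\subseteq[n]$, let $\lg_i(\bw)\in[-H,0]$ be the number $\max\{-H,\ln(w_i/\norm{\bw}_\infty)\}$ rounded to $\GG_b$. Set $\lg_i(0)=0$. A query \emph{realizes} $\bw$ if, after a common shift, its logits equal $\lg_i(\bw)$ on $\Scal$ and are at most $-H$ elsewhere.

\begin{lemma}[Prescribing the weights]\label{lem:realize}
Suppose a query realizes $\bw$ and its answer $\bz$ has error $\tau$. Let $\bp^\circ=\bw/\norm{\bw}_1$, extended by zeros. Then $\norm{\bz-\bV^\top\bp^\circ}_2\le2\tau\norm{\bp^\circ}_2$.
\end{lemma}
\begin{proof}
Scale so that $\norm{\bw}_\infty=1$. The exponential of the $i$-th shifted logit differs from $w_i$ by at most $2^{1-b}w_i+e^{-H}$. Hence
\[
\norm{\bp-\bp^\circ}_1\le2^{2-b}+2ne^{-H}\le\frac1{201\sqrt n}\le\frac{\norm{\bp^\circ}_2}{201}.
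\]
By~\eqref{eq:goal} and~\eqref{eq:wlog}, $\norm{\bz-\bV^\top\bp^\circ}_2\le\tau\norm{\bp^\circ}_2+201\tau\norm{\bp-\bp^\circ}_1$.
\end{proof}

Put $d'=\lfloor(d-4)/2\rfloor\ge d/7$. The keys and queries below have at most $4+2d'$ coordinates and are padded with zeros. Their entries have magnitude $O(Hn^2)$ and lie in $\GG_b$.

\subsection{Concentrated Values}\label{sec:conc}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a) and (b)]
Assume $m_{200\tau}<\infty$, since otherwise $\alpha=0$. Let $m=\lceil m_{200\tau}/4\rceil$. Then $m\le n/2$, and $\norm{\tV}_{(m)}\ge100\tau$ by Lemma~\ref{lem:norm}(1). Choose a unit vector $\bu$ such that the column $\ba=\tV\bu$ has $\norm{\ba}_{(m)}\ge100\tau$.

\paragraph{Two distinguishable outputs.}
Let $\mu$ be a median of the $a_i$. Their mean is zero, so Lemma~\ref{lem:norm}(3) with uniform weights gives $\sqrt m\,|\mu|\le\norm{\ba-\mu}_{(m)}$. By the triangle inequality, $\norm{\ba-\mu}_{(m)}\ge50\tau$. After negating $\bu$ and $\mu$ if necessary, there is a set $\Tcal$ of at most $m$ tokens with $a_i>\mu$ such that $\bw=(a_i-\mu)_{i\in\Tcal}$ has $\norm{\bw}_2\ge35\tau$.

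Call a token \emph{low} if $a_i\le\mu$. At least $n/2$ tokens are low. Define $\psi(\bz)=\ip{\bz-\vbar}{\bu}-\mu$, and let $\bz$ be an answer with error $\tau$. Lemma~\ref{lem:realize} gives two facts.
\begin{enumerate}
\item[(I)] If the query realizes $\bw$, then $\psi(\bV^\top\bp^\circ)=\norm{\bw}_2\norm{\bp^\circ}_2$. Hence $\psi(\bz)\ge33\tau\norm{\bp^\circ}_2\ge33\tau/\sqrt m$.
\item[(II)] If the query realizes the all-ones vector on a set of at least $m/16$ low tokens, then $\psi(\bV^\top\bp^\circ)\le0$. Hence $\psi(\bz)\le8\tau/\sqrt m$.
\end{enumerate}

\paragraph{The keys.}
Form $G=\lfloor n/(2m)\rfloor\ge n/(4m)\ge\alpha/4$ disjoint groups of $m$ low tokens. For an integer $1\le D\le\min\{d',m\}$, split each group into $D$ blocks of size at least $m/(2D)$. We encode sets $X_{j,h}\subseteq[D]$ for $j\in[G]$ and $h\in[d']$. A token in block $r$ of group $j$ gets the key
\[
\big(j^2,\ j,\ 1,\ 0,\ \be_r,\ (\one[r\notin X_{j,h}])_{h\in[d']}\big).
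\]
Every other key is zero outside its fourth coordinate. That coordinate is $\lg_i(\bw)$ for $i\in\Tcal$ and $-H$ for the remaining tokens. For $j'\in[G]$, $h\in[d']$ and $Y\subseteq[D]$, define
\[
\bq(j',h,Y)=\big(-4H,\ 8Hj',\ 2H-4H{j'}^2,\ 1,\ -4H\one_Y,\ -4H\be_h\big).
\]
Its logit on block $r$ of group $j$ is
\[
2H-4H\big((j-j')^2+\one[r\in Y]+\one[r\notin X_{j,h}]\big).
\]
If $X_{j',h}\subseteq Y$, this query realizes $\bw$. Otherwise it realizes the all-ones vector on the blocks of group $j'$ indexed by $X_{j',h}\setminus Y$.

\paragraph{Part (a).}
Take $D=1$ and $Y=\emptyset$, and choose the sets $X_{j,h}$ independently and uniformly. Each set is one bit. By (I) and (II), each bit can be recovered from the sketch with probability at least $0.99$. By Fano's inequality, given the shared randomness, the sketch carries at least $0.9$ bits of information about each of them. Since they are independent, $B\ge0.9\,Gd'=\Omega(d\alpha)$.

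\paragraph{Part (b).}
Take $D=\min\{d',m\}$. By the Gilbert--Varshamov bound, there is a family of at least $e^{D/8}$ subsets of $[D]$ whose pairwise symmetric differences have size at least $D/4$. Let every $X_{j,h}$ range over this family.

Two distinct inputs $X,X'$ differ at some $(j,h)$. After exchanging them if necessary, $|X_{j,h}\setminus X'_{j,h}|\ge D/8$. The query $\bq(j,h,X'_{j,h})$ then falls under (I) for $X'$ and under (II) for $X$. No answer is valid for both. Fix random bits for which the sketch answers all queries correctly on at least a $0.99$ fraction of the inputs. These inputs have distinct sketches, so $2^B\ge0.99\,e^{Gd'D/8}$. Finally, $Gd'D=\Omega(d\min\{n,d\alpha\})$.
\end{proof}

\subsection{Values with Large Variance}

For part (c) we split the tokens into groups that each retain many large singular values. A pair of queries will reveal a constant amount of information per singular value.

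\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Let $\Delta=200\tau$, and let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $\tV$, padded with zeros if $n<d$. It suffices to prove
\begin{equation}\label{eq:rank}
B=\Omega\big(dr\lfloor\sigma_r^2/\Delta^2\rfloor\big)\qquad\text{for every }r\in[d].
\end{equation}
Indeed, this gives $\sigma_r^2/\Delta^2\le1+O(B/(dr))$, and summing over $r$ gives $\beta\le d+O(B\log d/d)$.

Fix $r$ with $G=\lfloor\sigma_r^2/\Delta^2\rfloor\ge1$. Then $m_\Delta$ is finite, and $G\le n$ by~\eqref{eq:wlog}. Minimality of $m_\Delta$ and~\eqref{eq:wlog} give $\norm{\tV}^2_{(m_\Delta)}\le2\Delta^2$. By Lemma~\ref{lem:norm}(1), $\sigma_1^2\le4\alpha\Delta^2$. So part (a) proves~\eqref{eq:rank} for $r<528$, and we assume $r\ge528$.

\paragraph{The groups.}
Let $\by_i\in\RR^r$ be the $i$-th row of the matrix of the top $r$ left singular vectors of $\tV$. Then $\sum_i\by_i\by_i^\top=\bm I_r$. Also $\by_i=\bP(\bv_i-\vbar)$ for a matrix $\bP$ of norm $1/\sigma_r$, so $\norm{\by_i}_2^2\le1/G$.

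Assign the tokens independently and uniformly to groups $\Scal_1,\dots,\Scal_G$, and put $\bA_j=G\sum_{i\in\Scal_j}\by_i\by_i^\top$. Then
\[
\EE\operatorname{tr}\bA_j=r,\qquad
\EE\operatorname{tr}\bA_j^2=\sum_{i\ne i'}\ip{\by_i}{\by_{i'}}^2+G\sum_i\norm{\by_i}_2^4\le2r .
\]
A uniformly chosen eigenvalue of the random matrix $\bA_j$ thus has mean $1$ and second moment at most $2$. By the Paley--Zygmund inequality, it is at least $1/2$ with probability at least $1/8$. Let $r_j$ count the eigenvalues of $\bA_j$ that are at least $1/2$, and fix a partition with $\sum_jr_j\ge Gr/8$.

Call group $j$ \emph{active} if $r_j\ge r/16$. Active groups have $r_j\ge33$, and their $r_j$ sum to at least $Gr/16$. Since $\norm{\bP}_{op}=1/\sigma_r$, the matrix $\tV_{\Scal_j}$ has at least $r_j$ singular values of size at least $\sigma_r/\sqrt{2G}\ge\Delta/\sqrt2$. Let $\bU_j$ hold its top $r_j$ left singular vectors. There is then a matrix $\bP_j$ with
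\begin{equation}\label{eq:inverse}
\bP_j\tV_{\Scal_j}^\top\bU_j=\bm I_{r_j},\qquad\norm{\bP_j}_{op}\le\sqrt2/\Delta .
\end{equation}

\paragraph{The keys.}
For each active $j$ and each $h\in[d']$, draw an independent uniform vector $\bx_{j,h}\in\{\pm1\}^{r_j}$. Let $\bw^+_{j,h}$ and $\bw^-_{j,h}$ be the positive and negative parts of $\bU_j\bx_{j,h}$. For inactive groups, set both to zero. Token $i\in\Scal_j$ gets the key
\[
\big(j^2,\ j,\ 1,\ (\lg_i(\bw^+_{j,h}))_{h\in[d']},\ (\lg_i(\bw^-_{j,h}))_{h\in[d']}\big).
\]
For each $j'$, $h$ and sign, there is a query whose logit on this token is $\lg_i(\bw^\pm_{j,h})-H(j-j')^2$. It realizes $\bw^\pm_{j',h}$ whenever that vector is nonzero.

\paragraph{Decoding.}
Fix an active $j$ and an index $h$, and drop these subscripts from $\bx$ and $\bw^\pm$. With probability at least $0.98$, both answers $\bz^+$ and $\bz^-$ have error $\tau$. In that case Lemma~\ref{lem:realize} gives
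\[
\big\|\,\norm{\bw^\pm}_1(\bz^\pm-\vbar)-\tV_{\Scal_j}^\top\bw^\pm\big\|_2\le2\tau\norm{\bw^\pm}_2 ,
\]
which also holds if $\bw^\pm=0$. Subtract the two vectors inside the norms and apply $\bP_j$. We have $\norm{\bw^+}_2+\norm{\bw^-}_2\le\sqrt{2r_j}$. By~\eqref{eq:inverse}, $\bx$ therefore lies within distance $4\tau\sqrt{r_j}/\Delta=\sqrt{r_j}/50$ of the span of $\bP_j(\bz^+-\vbar)$ and $\bP_j(\bz^--\vbar)$. The decoder knows this span, even though it does not know the normalizers $\norm{\bw^\pm}_1$.

We count the sign vectors that are this close to a given subspace of dimension at most two. Their projections lie in a disc of radius $\sqrt{r_j}$, which is covered by $101^2$ discs of radius $\sqrt{r_j}/50$. Two such vectors that project into the same small disc are within distance $4\sqrt{r_j}/50$. They therefore differ in at most $r_j/625$ coordinates. The binary entropy of $1/625$ is below $0.02$, so there are at most $2^{14+0.02r_j}$ candidates.

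By Fano's inequality for lists, the entropy of $\bx$ given the sketch and the shared randomness is at most
\[
1+(14+0.02r_j)+0.02r_j\le r_j/2 .
\]
The vectors $\bx_{j,h}$ are independent, so $B\ge d'\sum_{j\text{ active}}r_j/2\ge d'Gr/32$. This proves~\eqref{eq:rank}.
\end{proof}

\subsection{Optimal Memory and Runtime}

If $\tau\ge\norm{\tV}_{op}$, the answer $\vbar$ always has error $\tau$. The next corollary covers every other case.

\begin{corollary}[Characterization]\label{cor:main}
Let $d$ and $b$ be as in Theorem~\ref{thm:lower}, let $\bV\in\GG_b^{n\times d}$, and let $0<\tau\le\norm{\tV}_{op}$. Put
\[
\Gamma=\min\{n,\alpha_\tau+\beta_\tau\},\qquad\Gamma'=\min\{n,d\alpha_\tau\}.
\]
\begin{enumerate}
\item \alg{} gives a for-each sketch with error $8\tau$ in $O(db\,\Gamma)$ bits. Every for-each sketch with error $\tau/200$ needs $\Omega(d(\Gamma-d)/\log d)$ bits.
\item \alg{} gives a for-all sketch with error $600\tau$ in $O(db^2\,\Gamma')$ bits. Every for-all sketch with error $\tau/200$ needs $\Omega(d\,\Gamma')$ bits.
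\end{enumerate}
\end{corollary}
\begin{proof}
Here $\alpha_\tau\ge1$. A cache entry takes $O(db)$ bits, as do the running sums. The first upper bound is Theorem~\ref{thm:main}. For the second, use Theorem~\ref{thm:all} with $\bc=\vbar$ and $s=\max\{16,\lceil2\alpha_\tau\rceil\}$. Then either the output is exact or $\lceil n/s\rceil<m_\tau$. In both cases an oversized state is replaced by a failure symbol. The lower bounds follow from Theorem~\ref{thm:lower} and $\Gamma\le\alpha_\tau+\min\{n,\beta_\tau\}$.
\end{proof}

\begin{corollary}[When sublinear memory is possible]\label{cor:dichotomy}
Let $\bV_n\in\GG_b^{n\times d}$ be nonzero matrices, where $d,b=n^{o(1)}$ are as in Theorem~\ref{thm:lower}. The following are equivalent.
\begin{enumerate}
\item For every fixed $\eps>0$, a streaming algorithm with $n^{1-\Omega(1)}$ bits attains error $\eps\norm{\bV_n}_{op}$ at step $n$ with probability at least $0.99$, for arbitrary keys and queries in $\GG_b^d$.
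\item For every fixed $\eps>0$, there is $\gamma>0$ with $\norm{\bV_n}_{(\lceil n^\gamma\rceil)}\le\eps\norm{\bV_n}_{op}$ for all large $n$.
\end{enumerate}
When these hold, \alg{} also runs in time $n^{1-\Omega(1)}$ per token.
\end{corollary}
\begin{proof}
For $\tau=\eps\norm{\bV_n}_{op}$ we have $\beta_\tau\le d/\eps^2=n^{o(1)}$. By Theorems~\ref{thm:main} and~\ref{thm:lower}(a), statement (1) holds exactly when $m_\tau\ge n^{\Omega(1)}$ for every fixed $\eps$. This is equivalent to (2), because centering changes the $m$-sparse norm by at most $\sqrt m\,\norm{\vbar}_2\le\sqrt{m/n}\,\norm{\bV_n}_{op}$.
\end{proof}

Three examples, with $\tau=\eps\norm{\bV}_{op}$ and $\eps\le1/2$, show the roles of the two parameters.
\begin{itemize}
\item If exactly one of $n\ge2$ values is nonzero, then $\alpha_\tau=n$ and $\beta_\tau\le1/\eps^2$. So no data structure is sublinear on all streams.
\item If each standard basis vector occurs $n/d$ times, then $\norm{\tV}_{(m)}^2\ge m/2$ for $m\le n/d$. Thus $\alpha_\tau=\Omega(\min\{n,d/\eps^2\})$. For small $\eps$ and $n\ge d/\eps^2$, the first bound of Corollary~\ref{cor:flat} with $\kappa=1$ is therefore optimal up to the word size.
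\item If the vectors of $\{\pm1\}^d$ occur equally often, then $\beta_\tau=d/\eps^2$. Every unit projection has fourth moment at most $3$, so $\norm{\tV}^2_{(m)}\le\sqrt{3mn}$ and $\alpha_\tau\le3/\eps^4$. For large $d$ the variance term dominates.
\end{itemize}

We finish with runtime. The randomized Orthogonal Vectors Hypothesis (OVH; see~\cite{williams} for its origin) states the following. For every $\eta>0$ there is a constant $C$ such that no bounded-error algorithm detects an orthogonal pair between two sets of $N$ vectors in $\{0,1\}^{C\log N}$ in time $O(N^{2-\eta})$.

\begin{proposition}[Runtime lower bound]\label{prop:time}
Assume OVH. Let $(\bV_n,\tau_n)$ be a family with $\omega(\log n)\le d\le n^{o(1)}$, with $b=\Theta(\log n)$ as in Theorem~\ref{thm:lower}, and with $\alpha=\alpha_{200\tau_n}\ge n^{\Omega(1)}$. Suppose that $\bV_n\in\GG_b^{n\times d}$, $\tau_n$, and the pair $(m,\bu)$ of Section~\ref{sec:conc} are computable in polynomial time. Then no algorithm that spends polynomial time on the first $n-1$ tokens can perform step $n$ in time $\alpha^{1-\Omega(1)}$ and attain error $\tau_n$ with probability $0.99$ for arbitrary keys and queries.
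\end{proposition}
\begin{proof}
Use the groups of Section~\ref{sec:conc}. Given Boolean vectors $\bx_1,\dots,\bx_G$ of dimension at most $d-4$, give the tokens of group $j$ the key $(0,0,1,0,\bx_j)$. Leave the other keys as they were. For a Boolean vector $\by$, the query $(0,0,2H,1,-4H\by)$ falls under (II) if some $\bx_j$ is orthogonal to $\by$, and under (I) otherwise. So step $n$ decides which case holds. By logging its writes, we can undo the step at constant-factor cost.

Suppose that building the instance and processing $n-1$ tokens takes time $n^c$, where $c\ge1$. Given an Orthogonal Vectors instance of size $N$, take $n=\lceil N^{1/(c+1)}\rceil$. Split the first set into $\lceil N/G\rceil$ batches, and build $O(\log N)$ independent copies of the algorithm for each batch. Query them with every vector of the second set and take majorities. Since $G\ge\alpha/4$, the total time is
\[
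(N/G)\big(n^c+N\alpha^{1-\Omega(1)}\big)n^{o(1)}=N^{2-\Omega(1)} .
\]
This works in dimension $C\log N$ for every constant $C$, with an exponent independent of $C$, which contradicts OVH.
\end{proof}

\section{Conclusion}

When keys and queries are unrestricted, the cost of the spectral guarantee of \subgen{} is determined by two statistics of the values: how few tokens can carry a given operator norm, and the total variance. Sampling by value and clipping the largest logits is near-optimal for every value matrix, both for one query and for all queries. For values of comparable norms, neither clustering nor a bound on the logits is needed. The same results show that this guarantee can be met by a cache that is selected without reading the keys, so certifying the retrieval of individual tokens requires a stronger error measure. Our results are theoretical, and we have not optimized the constants.

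\end{document}
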